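# A Sharp Kullback–Leibler Threshold for Non-Negative Recovery of Random Particles from Logarithmically Many Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements a sparse non-negative matrix needs in order to identify a non-negative vector with random support by feasibility alone. We treat random expanders, and all deterministic systems of equally long rays in which every cell lies on equally many rays and two rays share at most one cell. The expected number $k$ of particles lies between two fixed powers of the number $n$ of cells, with exponents in $(0,1)$, and the mean number $\lambda$ of particles per ray is fixed. For 0/1 matrices the threshold is
$$m=\frac{k\log(n/k)}{\mathbb E\,KL(N,\lambda)},\qquad N\sim\mathrm{Poisson}(\lambda).$$
We also find it when the nonzero entries are i.i.d. in a compact subset of $(0,\infty)$. Above the threshold, recovery is unique and $\ell_1$-stable. Below it, an image made entirely of ghost particles reproduces the data of the binary particle image up to a vanishing error. It does so exactly for random expanders, for finite Radon transforms with arbitrary directions, and whenever the weights are not constant. The constant in front of $k\log(n/k)$ is about $1.724$ for $\lambda=4/3$, and is below $0.89$ for suitable weights. For Gaussian matrices it is $2$.

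**Key words:** non-negative compressed sensing, discrete tomography, expanders, phase transitions, multiplicative algebraic reconstruction

## 1 Introduction

**Overview.** Petra, Schnörr, Becker and Lenzen [17] build B-SMART on the observation that a sparse non-negative vector $x^*$ is often the only solution of
$$Ax=Ax^*,\qquad x\in X,\tag{1}$$
where $X=\mathbb R^n_+$ or $X=[0,1]^n$. Their matrices are sparse and non-negative, and their systems are severely underdetermined. Whether the algorithm returns the true image depends on where uniqueness in (1) breaks down. This paper locates that point for matrices with order $\log n$ entries per column.

Earlier work gives the following picture.

1. For Gaussian matrices with an added row of ones, the transition is at $m\sim2k\log(n/k)$ as $k/n\to0$ [4, 1]. Gaussian-type behaviour has been proved for various structured matrices, chiefly when $m$ is proportional to $n$ [6, 20].
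2. Experiments with expanders and tomographic matrices show transitions close to the Gaussian one [3, 11, 14].
3. Guarantees for sparse matrices use expansion [3, 13], or the reduced system left after deleting the empty rays [16, 18]. These are sufficient conditions.
4. Perturbing the nonzero entries can improve recovery, whereas upper bounds on $x$ were observed to help little [13, 16].

**Contribution and Organization.** Theorem 1 in section 2 gives matching positive and negative results for random supports of polynomial size, at a fixed mean number of particles per ray. It covers random expanders and regular ray systems, with constant or random weights. For unweighted deterministic systems, the negative result is instability in general, and exact non-uniqueness under a conditioning hypothesis that we verify for finite Radon transforms. We know of no earlier sharp threshold for these matrices in this regime.

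The threshold can be strictly better than the Gaussian one (section 2.5). Sections 3 and 4 prove the two halves of the theorem. The concentration estimates are in the Appendix.

The closest precedent for the formula comes from random 0/1 polytopes. There, large deviation rates determine volumes (Dyer, Füredi and McDiarmid [7]) and faces of fixed dimension (Kaibel [12]). Those results concern exponentially many dense random columns. Here the columns are sparse and may be deterministic, and the dimension of the face grows. Section 3 also uses the unique-neighbour argument familiar from [3].

**Notation.** We write $\mathbb 1_S$ for the indicator vector of $S$, and $KL(x,y)=\sum_j(x_j\log(x_j/y_j)+y_j-x_j)$. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and a superscript $+$ denotes the pseudo-inverse. Columns are called *cells* and rows are called *rays*. A ray is identified with its set of cells. Positive constants $c,C$ depend only on fixed parameters and may change between lines. "W.h.p." means with probability tending to one.

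## 2 The Threshold

### 2.1 Motivation: The First SMART Step

Let $A$ be a 0/1 matrix with $d$ ones per column and $q$ ones per row. Let $S$ contain each cell independently with probability $\rho=\lambda/q$, and put $b=A\mathbb 1_S$. Started at $x^0=\rho\mathbb 1$, one SMART step [17, eq. (3)] for the normalized matrix $A/d$, with relaxation parameter $\theta$, gives
$$x^1_j=\rho\prod_{i\ni j}(b_i/\lambda)^{\theta/d}.\tag{2}$$
For $\theta=1$ this is the multiplicative line-of-sight estimate of [2].

Both halves of our proof start from (2). With enough rays, $\log x^1$ is an approximate dual certificate for (1), up to an affine change. With too few, the long step $\theta=d$ is an approximate second solution. The change occurs when
$$\mathbb E\,KL(A\mathbb 1_S,Ax^0)\sim\mathbb E\,KL(\mathbb 1_S,x^0).$$

### 2.2 The Sensing Model

There are $n$ cells, each lying on $d$ of the $m=nd/q$ rays. We consider two models.

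**(T) Ray systems.** The incidences are deterministic. Every ray has $q$ cells, and two distinct rays share at most one cell.

**(R) Random expanders.** The rays form $d$ blocks of $m_0=n/q$ rays each. Every cell is assigned to one uniformly chosen ray in each block, all choices being independent.

We set $A_{ij}=W_{ij}$ for $j\in i$ and $A_{ij}=0$ otherwise. The weights $W_{ij}$ are independent copies of a variable $W$. Independently of $A$, each cell belongs to the *particle set* $S$ with probability $\rho=\lambda/q$, independently of the other cells. Throughout, $k=\rho n$ and $b=A\mathbb 1_S$.

**Assumption A:**

(a) The number $\lambda>0$ and the law of $W$ are fixed, and $W\in[w_0,1]$ for some $w_0>0$.

(b) We have $q\to\infty$ and $d/\log q\to\alpha\in(0,\infty)$.

(c) We have $q^{1+c_0}\le n\le q^{C_0}$ for fixed $c_0,C_0>0$.

Since $m=kd/\lambda$, it follows that
$$\frac{m}{k\log(n/k)}\to\frac\alpha\lambda.\tag{3}$$

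Let $K$ be the $m\times m$ matrix with zero diagonal and $K_{il}=q^{-1}\mathbb E|i\cap l|$ for $i\ne l$. Put $L=\mathrm{Id}+K$. In model (T) with $W=1$, this is $L=AA^\top/q$. One part of the theorem uses

**Condition B:** $\|L^+\|_\infty\le q^{o(1)}$.

### 2.3 Information per Ray and Main Result

Let $N\sim\mathrm{Poisson}(\lambda)$ and $Z=W_1+\dots+W_N$, where $W,W_1,W_2,\dots$ are i.i.d. and independent of $N$. Thus $Z$ has the limiting law of a measurement $b_i$, and takes values in $\{0\}\cup[w_0,\infty)$.

Put $M(t)=\mathbb Ee^{tW}$. The derivative $M'$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. For $\gamma>0$ define
$$\tau(z)=(M')^{-1}(\gamma z),\qquad\tau(0)=-\infty,$$
with the conventions $M(-\infty)=0$ and $0\cdot\infty=0$. On $[w_0,\infty)$, the function $\tau$ is bounded below and grows at most logarithmically. Hence $\mathbb E[Z\tau(Z)]$ is finite, and it increases continuously and strictly from $-\infty$ to $\infty$ with $\gamma$. We fix $\gamma$ and define $I$ by
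$$\mathbb E[Z\tau(Z)]=0,\qquad I=-\log\mathbb EM(\tau(Z)).\tag{4}$$

Convexity gives $M(t)\ge M(\tau(z))+\gamma z(t-\tau(z))$. Therefore
$$e^{-I}=\min\big\{\mathbb EM(t(Z)):\ \mathbb E[Zt(Z)]\ge0\big\},\tag{5}$$
where the minimum is over functions $t$. For $W=1$ we have $\tau(z)=\log(\gamma z)$, and so
$$\lambda I=\mathbb E\,KL(N,\lambda)=\lambda\,\mathbb E\log\frac{N+1}\lambda.\tag{6}$$

We also need the density $h(z,w)=e^{I+\tau(z)w}$, which vanishes at $z=0$. With $\kappa=\gamma e^I$, definition (4) gives
$$\mathbb Eh(Z,W)=1,\qquad\mathbb E[Wh(z,W)]=\kappa z,\qquad\mathbb E[h(Z,W)\log h(Z,W)]=I.\tag{7}$$
Moreover, $c\le h(z,w)\le C(1+z)^C$ for $z\ge w_0$. Jensen's inequality shows that $I>0$. If $W=1$, then $h=z/\lambda$ and $\kappa=1/\lambda$.

**Theorem 1.** *Suppose Assumption A holds, in model (T) or (R).*

*(a) If $\alpha I>1$, then w.h.p.*
$$\|v\|_1\le\frac Cd\|Av\|_1\quad\text{for all $v\in\mathbb R^n$ with }v_{S^c}\ge0.\tag{8}$$

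*(b) If $\alpha I<1$, then w.h.p. there is a vector $x$ with*
$$x_S=0,\qquad0\le x\le q^{-c}\mathbb 1,\qquad\|Ax-A\mathbb 1_S\|_\infty\le q^{-c}.$$

*(c) If $\alpha I<1$, and either $W$ is not constant or Condition B holds, then w.h.p. the vector in (b) can be chosen with $Ax=A\mathbb 1_S$.*

By (3), the threshold is
$$m^*=\frac{k\log(n/k)}{\lambda I}.\tag{9}$$

*Remark 1.* In case (a), apply (8) to $x-x^*_S$. This gives, for all $x,x^*\ge0$,
$$\|x-x^*\|_1\le C\big(d^{-1}\|Ax-Ax^*\|_1+\|x^*_{S^c}\|_1\big).$$
In particular, every $x^*\in X$ supported in $S$ is the unique solution of (1).

In case (b), the vector $v=x-\mathbb 1_S$ shows that the best constant in (8) is at least $q^c$.

In case (c), let $x^*\in X$ have support $S$. Then $x^*+\delta(x-\mathbb 1_S)$ is another solution of (1) for small $\delta>0$. This holds for both choices of $X$, so box constraints do not move the threshold.

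### 2.4 Application: Finite Radon Transforms and SMART

Fix $D\ge2$, and let $q$ be a prime power. Take the points of $\mathbb F_q^D$ as cells, and all lines in $d$ distinct directions as rays. This *finite Radon transform* is a system of type (T). For prime $q$ it describes $d$ parallel projections of a periodic grid.

**Proposition 1.** *Under Assumption A, Condition B holds in model (R), and for finite Radon transforms with any choice of directions.*

*Proof.* In model (R), let $J$ average within blocks and let $J'$ average over all rays. Then
$$L=\mathrm{Id}-J+dJ',\qquad L^+=\mathrm{Id}-J+d^{-1}J',\tag{10}$$
which proves the first claim.

For the second, let $\mathcal U$ consist of the subspaces spanned by subsets of the directions. It has at most $(d+1)^D$ members. For $U\in\mathcal U$, let $P_U$ average over the cosets of $U$. Let $Q_U$ project onto the span of those additive characters for which the measured directions contained in the kernel span exactly $U$. Then
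$$P_U=\sum_{U'\supseteq U}Q_{U'},\qquad\|P_U\|_\infty=1.$$
Downward induction on $\dim U$ yields $\|Q_U\|_\infty\le d^{O(1)}$.

Let $A_0$ be the incidence matrix, and let $n_U$ count the directions contained in $U$. Then $A_0^\top A_0/q=\sum_Un_UQ_U$. Its pseudo-inverse $G=\sum_{n_U>0}n_U^{-1}Q_U$ satisfies $\|G\|_\infty\le d^{O(1)}$. Finally, $L^+=q^{-1}A_0G^2A_0^\top$, where $\|A_0\|_\infty=q$ and $\|A_0^\top\|_\infty=d$. □

Thus about $\lambda q^{D-1}$ random particles in $\mathbb F_q^D$ require $(1+o(1))I^{-1}\log q$ projections for uniqueness in (1), however the directions are chosen.

To apply SMART, let $W=1$ and $\bar A=A/d$. Let $x^*\ge0$ have support $S$ and mass one, and put $\bar b=\bar Ax^*$. Delete the empty rays and the cells on them. Run SMART with unit step from $x^0_j=1/n$ on the remaining cells.

**Proposition 2.** *Suppose Assumption A holds and $W=1$. If $\alpha I>1$, then w.h.p., for all such $x^*$ and all $\nu\ge1$,*
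$$\|x^\nu-x^*\|_1\le C\sqrt{\log n/\nu}.$$
*If $\alpha I<1$ and Condition B holds, then w.h.p. there is no such $x^*$ for which $x^\nu\to x^*$.*

*Proof.* By [17, Thm. 2 and Prop. 2],
$$KL(\bar Ax^\nu,\bar b)\le KL(x^*,x^0)/\nu\le\log n/\nu.$$
The arithmetic–geometric mean inequality, applied to the update, gives $\|x^\nu\|_1\le1$. Pinsker's inequality for vectors of mass at most one then gives $\|\bar Ax^\nu-\bar b\|_1^2\le2\log n/\nu$. Now use (8).

The proof of [17, Thm. 2] also shows that $KL(\hat x,x^\nu)$ is nonincreasing for every non-negative solution $\hat x$. In the second case, Remark 1 provides a solution with $\hat x_j>0$ for some $j\notin S$. Hence $x_j^\nu$ stays bounded away from zero. □

### 2.5 Comparison with Gaussian Matrices and Reduced Systems

For $W=1$, the series (6) gives $\lambda I\approx0.5734$ at $\lambda=1$ and $\lambda I\approx0.5802$ at $\lambda=4/3$. The constants in (9) are about $1.744$ and $1.724$. These explicit 0/1 matrices therefore need fewer rows than Gaussian matrices.

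As $\lambda\to\infty$, the central limit theorem and the bound $KL(N,\lambda)\le(N-\lambda)^2/\lambda$ give $\lambda I\to1/2$. This is the Gaussian value. Weights can reduce the threshold to less than half of the Gaussian one.

**Proposition 3.** *For $\lambda=2$ there is a finitely supported law of $W$ with $1/(\lambda I)<0.89$.*

*Proof.* Let $W$ be uniform on $\{1,a^{-1},\dots,a^{1-\ell}\}$. The function
$$t(z)=a^{-1/2}\Big(\frac1{\mathbb EZ}-\frac1z\Big),\qquad t(0)=-\infty,$$
is feasible in (5), and $t(Z)W\le a^{-1/2}\ell/\lambda$. If $W$ exceeds all of $W_1,\dots,W_N$, then $Z\le NW/a$. On this event $e^{t(Z)W}\to0$ as $a\to\infty$. Thus
$$\limsup_{a\to\infty}e^{-I}\le1-\Pr(W>W_1,\dots,W_N).$$
As $\ell\to\infty$, the probability tends to $\mathbb E(N+1)^{-1}=(1-e^{-\lambda})/\lambda$. The claim follows from $-2\log((1+e^{-2})/2)>1.13$. □

*Remark 2.* In model (T), a cell outside $S$ survives the deletion of empty rays with probability $(1-e^{-\lambda}+o(1))^d$. Asking the reduced system to be overdetermined, as in [16, 18], thus leads to the condition $\alpha I_0>1$, where $I_0=-\log(1-e^{-\lambda})$. Its best constant is $1/\log^22\approx2.08$, familiar from group testing [10].

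Jensen's inequality in (7) gives $I>I_0$. For $1/I<\alpha<1/I_0$, recovery is stable even though the expected number of surviving cells exceeds $m$ by a power of $q$.

We make no optimality claim among all matrices. Vandermonde matrices give uniqueness with $2k+1$ rows [5], but are badly conditioned.

## 3 Above the Threshold: Stable Recovery

Assume $\alpha I>1$. Truncate $\tau$ at a large level, and add a small constant to restore the first identity in (4). By dominated convergence, we obtain a bounded function $t$ and a number $\beta>0$ with
$$\mathbb E[Zt(Z)]=0,\qquad\alpha\big(-\log\mathbb EM(t(Z))-\beta\big)>1.\tag{11}$$

Define the *score* of cell $j$ as $s_j=\sum_iA_{ij}t(b_i)$. Put $p=e^{-\lambda}/2$ and $\sigma=\beta w_0p/2$. A ray is *private* to a particle if it contains no other particle. Partition the cells into three sets:

- $J_0$ consists of the cells $j\notin S$ with $s_j\le-\beta d$.
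- $J_1$ consists of the cells $j\in S$ that have $|s_j|\le\sigma d$ and at least $pd$ private rays.
- $J_2$ consists of the remaining cells, which we call *exceptional*.

There may be polynomially many exceptional cells, but they are well separated.

**Lemma 1.** *There is a constant $C_2$ such that w.h.p., for every cell $j$, at most $C_2$ rays through $j$ contain an exceptional cell other than $j$.*

*Proof.* We use three properties of the incidences, with constants $c_1,C_1>0$:

- Every ray has $(1+o(1))q$ cells.
- Two rays share at most $q^{1-c_1}$ cells.
- Two cells share at most $C_1$ rays.

These hold in (T). They hold w.h.p. in (R) by Chernoff and union bounds. Indeed, the mean intersection of two rays is at most $q^{1-c_0}$, and two given cells share $C_1$ or more rays with probability at most $(d/m_0)^{C_1}$. We condition on the incidences.

Fix $\ell$ and distinct cells $j_1,\dots,j_\ell$. Consider all rays through these cells, and let $U$ be the set of cells lying on at least two of those rays. Then $U$ contains every $j_a$, and $|U|\le(\ell d)^2q^{1-c_1}$. For $\ell'=\lceil4\ell/c_1\rceil$ and large $q$,
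$$\Pr(|S\cap U|\ge\ell')\le(\rho|U|)^{\ell'}\le q^{-2\ell}.$$

Condition on a value of $S\cap U$ with fewer than $\ell'$ elements. Call a ray through $j_a$ *clean* if it contains no other cell of $\{j_1,\dots,j_\ell\}\cup(S\cap U)$. All but at most $C_1(\ell+\ell')$ rays through $j_a$ are clean. On a clean ray,
$$b_i=\mathbb 1_S(j_a)W_{ij_a}+b_i',$$
where $b_i'$ is the contribution of $i\setminus U$. The pairs $(W_{ij_a},b_i')$ are independent over all clean rays of all $\ell$ cells. Their laws tend to that of $(W,Z)$ in total variation. The other rays contribute $O(1)$ to each score.

If $j_a\notin S$, Markov's inequality and (11) bound the conditional probability of $s_{j_a}>-\beta d$ by
$$e^{\beta d+O(1)}\big(\mathbb EM(t(Z))+o(1)\big)^d\le q^{-1-c}.$$
If $j_a\in S$, a clean ray is private with probability $e^{-\lambda}+o(1)$. Its contribution to the score has mean $o(1)$, by the Poisson identity
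$$\lambda\,\mathbb E[Wt(W+Z)]=\mathbb E[Zt(Z)]=0.$$
Hoeffding's inequality then bounds the conditional probability of $j_a\in J_2$ by $q^{-c}$. Here $c\in(0,1)$ does not depend on $\ell$.

In both cases we have bounded an event that contains $\{j_a\in J_2\}$ and depends only on the clean rays through $j_a$. The bounds therefore multiply. Averaging over $S\cap U$ gives
$$\Pr(j_1,\dots,j_\ell\in J_2)\le q^{-2\ell}+(\rho q^{-c}+q^{-1-c})^\ell=O(q^{-(1+c)\ell}).$$
There are at most $n(2dq)^\ell$ ways to choose a cell and $\ell$ other cells that share a ray with it. Take $\ell>C_0/c$. Then w.h.p. no cell has $\ell$ exceptional neighbours, and $C_2=C_1\ell$ works. □

*Proof of Theorem 1(a).* Let $v_{S^c}\ge0$. Put $r=\|Av\|_1/d$ and $V_a=\|v_{J_a}\|_1$. For $j\in i$,
$$w_0|v_j|\le|(Av)_i|+\sum_{j'\in i\setminus\{j\}}|v_{j'}|.\tag{12}$$
Sum (12) over $j\in J_2$ and the rays through $j$ that contain no other exceptional cell. Lemma 1 gives
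$$w_0(d-C_2)V_2\le dr+C_2\|v\|_1.\tag{13}$$
Summing (12) over $j\in J_1$ and their private rays gives
$$w_0pV_1\le r+V_0+V_2.\tag{14}$$
Finally, $\sum_js_jv_j=\sum_it(b_i)(Av)_i\ge-\|t\|_\infty dr$. Since $v\ge0$ on $J_0$, this yields
$$\beta V_0\le\sigma V_1+\|t\|_\infty(r+V_2).\tag{15}$$

By the choice of $\sigma$, (14) and (15) imply $\|v\|_1\le C(r+V_2)$. By (13), $V_2\le Cr+Cd^{-1}\|v\|_1$. Since $d\to\infty$, (8) follows. □

## 4 Below the Threshold: Ghost Images

Assume $\alpha I<1$, and fix $\varepsilon>0$ with $\alpha I<1-4\varepsilon$.

### 4.1 An Approximate Solution

For $j\in i$ put $h_{ij}=h(b_i-\mathbb 1_S(j)W_{ij},W_{ij})$. For a set $R$ of at most three rays through $j$, define
$$\pi_j^R=\prod_{i\ni j,\ i\notin R}h_{ij},\qquad\eta_j^R=\min\{\pi_j^R,q^{1-\varepsilon}\},\qquad\zeta_j^R=\eta_j^R\,\mathbb 1\{\pi_j^R>q^{1-2\varepsilon}\}.$$
We abbreviate $\eta_j^{\{i,l\}}$ to $\eta_j^{il}$, and so on. Our candidate is a truncated, weighted version of the long step (2):
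$$\xi_j=\frac{\eta_j^\emptyset}{\kappa q}\quad(j\notin S),\qquad\xi_j=0\quad(j\in S).$$
It vanishes on every empty ray, and $0\le\xi_j\le q^{-\varepsilon}/\kappa$.

Below, $\phi$ and $\psi$ denote fixed functions of $(z,w)$, bounded in modulus by $C(1+z)^C$. We write $\bar\phi(z)=\mathbb E\phi(z,W)$. The following lemma is proved in the Appendix.

**Lemma 2.** *W.h.p., every ray $i$ satisfies:*

*(a) $|i\cap S|\le\log q$;*

*(b) $\sum_{j\in i\setminus S}\sum_{R\ni i}\eta_j^R\le q^{1+o(1)}$ and $\sum_{j\in i\setminus S}\sum_{R\ni i}\zeta_j^R\le q^{1-c}$;*

*(c) $q^{-1}\sum_{j\in i\setminus S}\phi(b_i,W_{ij})\eta_j^i=\bar\phi(b_i)+O(q^{-c})$.*

Part (a) gives $h_{ij}\le q^{o(1)}$. Consequently,
$$\Big|\eta_j^\emptyset-\eta_j^R\prod_{i\in R}h_{ij}\Big|\le q^{o(1)}\zeta_j^R.\tag{16}$$
Indeed, if $\pi_j^R\le q^{1-2\varepsilon}$, neither truncation is active and the difference is zero. Otherwise both terms are at most $q^{o(1)}\eta_j^R$.

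*Proof of Theorem 1(b).* Use (16) with $R=\{i\}$, and Lemma 2 with $\phi=wh$. By (7),
$$(A\xi)_i=\frac1{\kappa q}\sum_{j\in i\setminus S}W_{ij}h(b_i,W_{ij})\eta_j^i+O(q^{-c})=b_i+O(q^{-c}).\tag{17}$$
Take $x=\xi$. □

### 4.2 An Exact Solution

The residual $e=b-A\xi$ vanishes on empty rays and satisfies $\|e\|_\infty\le q^{-c}$. We remove it by a small relative change of $\xi$.

Call a matrix *tame* if its absolute row and column sums are at most $q^{o(1)}$. Its spectral norm is then also at most $q^{o(1)}$. Call it *negligible* if it is tame and has spectral norm at most $q^{-c}$. A product of a tame and a negligible matrix, in either order, is negligible.

If $E$ is negligible, then $\|E^r\|_\infty\le\sqrt m\,q^{-cr}\le1/2$ for some fixed $r$. The Neumann series therefore gives
$$\|(\mathrm{Id}+E)^{-1}\|_\infty\le q^{o(1)}.\tag{18}$$

Let $Y^{\phi,\psi}$ be the matrix with zero diagonal and off-diagonal entries
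$$Y^{\phi,\psi}_{il}=\frac1q\sum_{j\in(i\cap l)\setminus S}\phi(b_i,W_{ij})\,\psi(b_l,W_{lj})\,\eta_j^{il}.$$
The next lemma is also proved in the Appendix.

**Lemma 3.** *The following hold w.h.p.*

*(a) If $\bar\psi=0$, then $Y^{\phi,\psi}$ is negligible.*

*(b) If $W=1$ and $H=\operatorname{Diag}(b)/\lambda$, then $Y^{1,1}-K$ and $K(H-\mathrm{Id})K$ are negligible.*

*Proof of Theorem 1(c).*

*Case 1: $W$ is not constant.* For $z\ge w_0$ define
$$\bar w_z=\frac{\mathbb E[Wh(z,W)]}{\mathbb Eh(z,W)},\qquad g(z,w)=\frac{w-\bar w_z}{\mathbb E[(W-\bar w_z)^2h(z,W)]},$$
and put $g(0,w)=0$. The denominator of $g$ is at least $c\operatorname{Var}W$, so $g$ is bounded. For each $z\ge w_0$, averaging over $W$ gives $\mathbb E[hg]=0$ and $\mathbb E[Whg]=1$.

For a vector $u$ indexed by the nonempty rays, set
$$x_j=\xi_j\Big(1+\sum_{l\ni j}g(b_l,W_{lj})u_l\Big).$$
Then $Ax$ vanishes on empty rays. On the other rays $Ax=A\xi+Bu$, where
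$$B_{il}=\sum_{j\in i\cap l}W_{ij}\,\xi_j\,g(b_l,W_{lj}).$$

By (16) and Lemma 2 with $\phi=whg$, we have $\kappa B_{ii}=1+O(q^{-c})$. By (16) and Lemma 2(b), the off-diagonal part of $\kappa B$ differs from the corresponding submatrix of $Y^{wh,hg}$ by a matrix with absolute row and column sums at most $q^{-c}$. Lemma 3(a) now shows that $\kappa B-\mathrm{Id}$ is negligible.

By (18), $u=B^{-1}e$ satisfies $\|u\|_\infty\le q^{-c}$. Hence $Ax=b$ and $0\le x\le2\xi$.

*Case 2: $W$ is constant and Condition B holds.* By scaling we may take $W=1$. Let $\Pi=\mathrm{Id}-LL^+$ be the orthogonal projection onto $\ker L$. Then $\Pi A=0$. In (T) this follows from $L=AA^\top/q$. In (R) it follows from $\Pi=J-J'$, see (10), because each column has a single one in each block.

Put $\Gamma=A\operatorname{Diag}(\xi)A^\top$. Define $\tilde L$ row by row. Its $i$-th row is $\Gamma_{i,\bullet}/b_i$ if $b_i>0$, and is the $i$-th row of $\mathrm{Id}+KH$ otherwise. Since $\Gamma$ vanishes on the rows of empty rays, $\lambda H\tilde L=\Gamma$.

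Recall that $h=z/\lambda$ and $\kappa=1/\lambda$. By (16), (17) and Lemma 2(b), the rows of $\tilde L$ with $b_i>0$ agree with those of $\mathrm{Id}+Y^{1,1}H$, up to a matrix with absolute row and column sums at most $q^{-c}$. By Lemma 3(b), $\tilde L-(\mathrm{Id}+KH)$ is negligible.

Since $K\Pi=\Pi K=-\Pi$, we may define
$$K'=K+\Pi=K(\mathrm{Id}-\Pi)=(\mathrm{Id}-\Pi)K,$$
$$G=(\mathrm{Id}+K')^{-1}=L^++\Pi,\qquad Q=K'G.$$
These matrices are tame by Condition B, and $H$ is tame by Lemma 2(a). From $K'-Q-K'Q=0$ we obtain
$$(\mathrm{Id}+K'H)(\mathrm{Id}-QH)=\mathrm{Id}-(\mathrm{Id}-\Pi)\,K(H-\mathrm{Id})K\,(\mathrm{Id}-\Pi)GH.$$
By Lemma 3(b), it follows that
$$(\tilde L+\Pi H)(\mathrm{Id}-QH)=\mathrm{Id}+E$$
with $E$ negligible.

Let $e_i'=e_i/b_i$ on nonempty rays, and $e'_i=0$ otherwise. By (18), the vector $u=(\mathrm{Id}-QH)(\mathrm{Id}+E)^{-1}e'$ satisfies $\|u\|_\infty\le q^{-c}$. It solves $(\tilde L+\Pi H)u=e'$. Multiplication by $\lambda H$ gives
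$$\Gamma u+\lambda Hy=e,\qquad y=\Pi Hu.$$
Both $\Gamma u$ and $e$ lie in the range of $A$, which is orthogonal to $y$. Thus $\langle y,Hy\rangle=0$. As $H$ is positive semidefinite, $Hy=0$, and so $\Gamma u=e$.

The vector $x_j=\xi_j(1+(A^\top u)_j)$ therefore satisfies $Ax=b$ and $0\le x\le2\xi$. □

## 5 Conclusion and Further Work

For regular ray systems and random expanders under Assumption A, the number $I$ determines the threshold for stable non-negative recovery of a random support. It also determines the threshold for uniqueness when the weights are not constant or Condition B holds. For 0/1 matrices it is a Kullback–Leibler distance, and the first SMART step supplies both the certificate and the ghost image.

The theorem does not cover a bounded number of projections, or rays of unequal length as they arise in non-periodic domains. It also leaves open whether Condition B is needed, and which law of $W$ and value of $\lambda$ make $\lambda I$ largest.

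## Appendix

**Concentration inequalities.** Besides the scalar Bernstein inequality, we use three known results.

*Finner's inequality* [8]. Let $F_j\ge0$ be functions of independent variables, each of which affects at most $d$ of the functions. Then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^d)^{1/d}$. Applied to exponential moments, this gives Bernstein's inequality for sums with this dependence pattern, with the exponent divided by $d$; compare [9].

*Matrix Bernstein inequality* [19]. Let $Y_j$ be independent centred $m\times m$ matrices with $\|Y_j\|\le a$. Suppose $\sum_j\mathbb EY_jY_j^\top$ and $\sum_j\mathbb EY_j^\top Y_j$ both have norm at most $v$. Then
$$\Pr\Big(\Big\|\sum_jY_j\Big\|\ge u\Big)\le2m\exp\Big(-\frac{u^2}{2v+2au/3}\Big).$$

*Matrix Efron–Stein inequality* [15]. Let $Y$ be a bounded symmetric $m\times m$ matrix function of independent variables $\omega_y$. Let $\Delta_y$ be its change when $\omega_y$ is resampled, and let $V=\frac12\sum_y\mathbb E[\Delta_y^2\mid\omega]$. For every integer $p\ge1$,
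$$\mathbb E\|Y-\mathbb EY\|^{2p}\le(4p)^p\,m\,\mathbb E\|V\|^p.\tag{19}$$

We also use a consequence of Cauchy–Schwarz. If $Y$ has at most $a$ nonzero entries per row, then
$$Y^\top Y\preceq a\operatorname{Diag}\Big(\Big(\sum_iY_{il}^2\Big)_l\Big).\tag{20}$$

An event is *overwhelming* if its failure probability is smaller than every negative power of $q$. Let $\mathcal F$ be generated by $S$ and the columns of $A$ indexed by $S$.

**Proof of Lemma 2.** In both models $|i\cap S|$ is binomial with mean $\lambda$. It exceeds $\log q$ with probability at most $(e\lambda/\log q)^{\log q}$. Thus (a) is overwhelming.

*Moments.* Put $I'=(1-4\varepsilon)/\alpha>I$. By (7), there is $s>0$ with $\mathbb Eh(Z,W)^{1+s}<e^{sI'}$. We claim that the $d$ factors belonging to a cell $j$ are independent and satisfy
$$\mathbb Eh_{ij}=1+O(q^{-c}),\qquad\mathbb Eh_{ij}^{1+s}\le e^{sI'}.\tag{21}$$
In (R), the claim is made for $j\notin S$ and conditionally on $\mathcal F$. It holds w.h.p., with the factors indexed by blocks.

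In (T), the rays through $j$ are disjoint outside $j$, which gives independence. The first argument of $h_{ij}$ is a sum of $\mathrm{Bin}(q-1,\rho)$ weights. Its law is within $O(1/q)$ of that of $Z$ in total variation, and each of its moments is bounded. Cauchy–Schwarz gives (21).

In (R), independence holds by construction. Two distinct measurements in one block are within $O(1/n)$ of two independent copies of $Z$ in total variation, by Poisson approximation. Hence, for fixed $f$ of polynomial growth, the block average of $f(b_i)$ differs from $\mathbb Ef(Z)$ by $O(m_0^{-1}+n^{-1/2})$ in mean square. By Chebyshev's inequality, w.h.p. all $d$ blocks satisfy
$$m_0^{-1}\sum_{i\in\text{block}}f(b_i)=\mathbb Ef(Z)+O(q^{-c}).\tag{22}$$
Taking $f(z)=\mathbb Eh(z,W)$ and $f(z)=\mathbb Eh(z,W)^{1+s}$ gives (21).

From (21) we get $\mathbb E\pi_j^R=1+O(q^{-c})$ and
$$\mathbb E\big[\pi_j^R;\ \pi_j^R>q^{1-2\varepsilon}\big]\le q^{-s(1-2\varepsilon)}e^{sI'd}\le q^{-s\varepsilon}.$$
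Therefore
$$\mathbb E\eta_j^R=1+O(q^{-c}),\qquad\mathbb E\zeta_j^R=O(q^{-c}).\tag{23}$$

*Sums along a ray.* Fix $i$. Each sum in (b) and (c) has the form $\sum_{j\in i\setminus S}F_j$. Given the bound (a) for this ray, we have
$$|F_j|\le q^{1-\varepsilon+o(1)},\qquad\mathbb E|F_j|\le q^{o(1)}.$$

In (T), condition on $i\cap S$ and on $W_{ij}$ for $j\in i\cap S$. This fixes $b_i$. It does not affect the variables $\pi_j^R$ with $R\ni i$, which are also independent of $W_{ij}$. Each remaining weight affects at most one $F_j$. The occupation of a cell $y\notin i$ affects at most $d$ of them, because each ray through $y$ meets $i$ at most once. Finner's inequality applies.

In (R), condition on $\mathcal F$. The terms $\mathbb 1\{j\in i\}F_j$, $j\notin S$, are independent. W.h.p. the conditional mean of $|i\setminus S|$ is $q+O(1)$.

In both models the variances sum to at most $q^{2-\varepsilon+o(1)}$. Bernstein's inequality bounds the probability of a deviation larger than $q^{1-\varepsilon/3}$ by $2\exp(-q^{\varepsilon/3-o(1)})$. The means are given by (23). A union bound over the rays proves (b) and (c). In (T) these events are overwhelming. □

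**Proof of Lemma 3.** All the matrices are tame by Lemma 2, since $K$ is symmetric and $\|K\|_\infty\le d$. It remains to bound their spectral norms.

*(a)* Given $\mathcal F$, the matrix $Y^{\phi,\psi}$ is a sum of independent matrices $Y_j$, one for each $j\notin S$. They are centred, because $\bar\psi=0$ and no other factor in entry $(i,l)$ involves $W_{lj}$. Each is supported on a $d\times d$ submatrix and has norm at most $q^{-\varepsilon+o(1)}$.

By (20) and $(\eta_j^{il})^2\le q^{1-\varepsilon}\eta_j^{il}$, both variance matrices have norm at most
$$q^{-1-\varepsilon+o(1)}\max_i\mathbb E\Big[\sum_{j\in i\setminus S}\ \sum_{l\ni j,\,l\ne i}\eta_j^{il}\ \Big|\ \mathcal F\Big]\le q^{-\varepsilon+o(1)}\tag{24}$$
w.h.p. In (R), the last bound follows from (23). In (T), the sums are polynomially bounded and Lemma 2(b) is overwhelming, so Markov's inequality transfers that bound to the conditional expectations. The matrix Bernstein inequality proves (a).

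*(b), model (R).* By (23), $\mathbb E[Y^{1,1}_{il}\mid\mathcal F]=(1+O(q^{-c}))K_{il}$. After centring the summands, (24) and the matrix Bernstein inequality apply as before. Thus $\|Y^{1,1}-K\|\le q^{-c}$ w.h.p.

By (22) with $f(z)=z$, the entries of $K(H-\mathrm{Id})K$ are $O(dq^{-c}/m_0)$. This proves the second bound.

*(b), model (T).* Define $\hat K_{il}=\eta_j^{il}/q$ when the distinct rays $i,l$ meet at $j$, and $\hat K_{il}=0$ otherwise. By Lemma 2(a), $\hat K$ differs from $Y^{1,1}$ in at most $d\log q$ entries per row and column. Each difference is at most $q^{-\varepsilon}$. By (23), $\mathbb E\hat K=(1+O(q^{-c}))K$. It therefore suffices to bound $\hat K-\mathbb E\hat K$.

Resample the occupation of a cell $y$. Given $S$, its value changes with probability at most $\rho+\mathbb 1_S(y)$. Entry $(i,l)$ can change only if a third ray $r$ joins $y$ to the cell $j\in i\cap l$. So at most $d^2$ entries per row change.

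The factor $h_{rj}$ changes by $1/\lambda$. Hence the entry changes by at most $C\eta_j^{ilr}/q$, whose square is at most $Cq^{-1-\varepsilon}\eta_j^{ilr}$. Summing over $y$ and using (20) gives
$$\|V\|\le Cd^2q^{-1-\varepsilon}\max_i\sum_{j\in i}\sum_{l,r}(\lambda+b_r)\eta_j^{ilr}.$$
Here $l,r$ range over distinct rays through $j$ other than $i$. By Lemma 2(a) and (b), $\|V\|\le q^{-\varepsilon+o(1)}$ on an overwhelming event. Also $\|V\|$ is always polynomially bounded. Inequality (19), with a large fixed $p$, and Markov's inequality give $\|\hat K-\mathbb E\hat K\|\le q^{-c}$ w.h.p.

Finally, write
$$KHK=\sum_y\mathbb 1_S(y)T_y,\qquad T_y=\lambda^{-1}K\operatorname{Diag}(A_{\bullet,y})K\succeq0.$$
Its mean is $K^2$. Each row of $K$ has squared Euclidean norm at most $d/q$, so $\|T_y\|\le\operatorname{tr}T_y\le d^2/(\lambda q)$. For this matrix,
$$V\preceq\frac{d^2}{\lambda q}\sum_y(\rho+\mathbb 1_S(y))T_y=\frac{d^2}{\lambda q}K(\mathrm{Id}+H)K.$$
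The right side has norm at most $q^{-1+o(1)}$ on an overwhelming event. A second application of (19) completes the proof. □

## References

1. D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 3, 2014.
2. C. Atkinson and J. Soria. An efficient simultaneous reconstruction technique for tomographic particle image velocimetry. *Exp. Fluids*, 47, 2009.
3. R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. arXiv:0804.4666.
4. D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22, 2009.
5. D. L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA*, 102, 2005.
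6. R. Dudeja, S. Sen, and Y. M. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.
7. M. E. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures Algorithms*, 3, 1992.
8. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1992.
9. D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures Algorithms*, 47, 2015.
10. O. Johnson, M. Aldridge, and J. Scarlett. Performance of group testing algorithms with near-constant tests per item. *IEEE Trans. Inf. Theory*, 65, 2019.
11. J. S. Jørgensen and E. Y. Sidky. How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT. arXiv:1412.6833.
12. V. Kaibel. Low-dimensional faces of random 0/1-polytopes. In *Proc. IPCO*, 2004.
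13. M. A. Khajehnejad, A. G. Dimakis, W. Xu, and B. Hassibi. Sparse recovery of nonnegative signals with minimal expansion. *IEEE Trans. Signal Process.*, 59, 2011.
14. J. Kuske and S. Petra. Performance bounds for co-/sparse box constrained signal recovery. arXiv:1812.10471.
15. D. Paulin, L. Mackey, and J. A. Tropp. Efron–Stein inequalities for random matrices. *Ann. Probab.*, 44, 2016.
16. S. Petra and C. Schnörr. Average case recovery analysis of tomographic compressive sensing. arXiv:1208.5894.
17. S. Petra, C. Schnörr, F. Becker, and F. Lenzen. B-SMART: Bregman-based first-order algorithms for non-negative compressed sensing problems. In *Proc. SSVM*, 2013.
18. S. Petra, C. Schnörr, and A. Schröder. Critical parameter values and reconstruction properties of discrete tomography: application to experimental fluid dynamics. arXiv:1209.4316.
19. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
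20. A projection criterion for Gaussian phase transitions in basis pursuit. Preprint, arXiv:2612.44452.
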